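\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\cL}{\check\Lambda}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{Efficient Inferences Using Large Fisher Information Matrices for Approximate Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal components weighted by the inverse error covariance are the usual benchmark for efficiency in approximate factor models, but their optimality is only relative to other weight matrices. We consider errors that are independent over time and have an unknown, cross-sectionally dependent distribution. We construct asymptotically normal estimators of the factors, loadings and common components whose asymptotic variances never exceed those of the efficient estimator of Bai and Liao (2013). When the joint score of the errors can be approximated by local functions, the error covariance is replaced in all three limiting distributions by the inverse of the $N\times N$ Fisher information matrix. A local asymptotic minimax bound shows that this cannot be improved, even if the error distribution is known. The ratio $N/T$ may diverge. The variances are halved for errors driven by Laplace shocks, and the gain can be arbitrarily large for uncorrelated errors with normal marginals.
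\end{abstract}

\section{Introduction}

Efficient estimation of large factor models has mostly been approached through the covariance matrix of the errors. Breitung and Tenhofen (2011) and Bai and Li (2012) corrected for heteroskedasticity, and Choi (2012) weighted by a known inverse covariance. Bai and Liao (2013) made that weight feasible when the dimension exceeds the sample size. All these estimators are asymptotically linear in the errors. Outside the Gaussian case, a linear function of the errors need not be best. This paper finds the efficiency bound over all estimators and attains it.

\subsection{Approximate factor model}

We observe the $N$-vectors
\begin{equation}
Y_t=\Lambda f_t+u_t,\qquad t\le T,
\end{equation}
where $\Lambda=(\lambda_1,\dots,\lambda_N)'$, the number of factors $r$ is fixed and known, and $\Sigma_u=\cov(u_t)$. The efficient weighted principal components (EWPC) of Bai and Liao (2013) use a thresholded estimate of $\Sigma_u^{-1}$ as the weight.

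Suppose the errors are independent over time and of the factors, and the factors have mean zero and covariance $\Sigma_f$. After undoing the rotation $H$, their Theorem 4.1 says that $\sqrt N(H^{-1}\widehat f_t-f_t)$ and $\sqrt T(H'\widehat\lambda_i-\lambda_i)$ are asymptotically normal with variances
\begin{equation}\label{old}
\Xi_e=(\Lambda'\Sigma_u^{-1}\Lambda/N)^{-1}\qquad\text{and}\qquad \Sigma_{u,ii}\,\Sigma_f^{-1}.
\end{equation}
The common component has variance $\lambda_i'\Xi_e\lambda_i/N+\Sigma_{u,ii}f_t'\Sigma_f^{-1}f_t/T$. Their Theorem 4.3 shows that no other weight matrix does better.

\subsection{Summary of contributions}

First, we propose \emph{score-weighted principal components} (SWPC), which replace the weight matrix by nonlinear functions of the residuals learned from the data. SWPC is asymptotically normal, its variances can be estimated, and they never exceed (\ref{old}) asymptotically. The errors need not have a density for this.

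Second, let $J$ be the Fisher information matrix of $u_t$ for location. Under a nonparametric condition on the score, the variances of SWPC are
\begin{equation}\label{new}
\Xi_J=(\Lambda'J\Lambda/N)^{-1}\qquad\text{and}\qquad (J^{-1})_{ii}\,\Sigma_f^{-1}.
\end{equation}
Here $J^{-1}\le\Sigma_u$, with equality only for Gaussian errors. The gain includes the loadings, for which EWPC is no better than ordinary principal components. The estimator knows neither the density nor which units are dependent.

Third, (\ref{new}) is the local asymptotic minimax bound, even for estimators that know the error distribution.

The closest adaptive result we know is that of Montanari et al. (2018). They attain the Fisher information bound under operator norm loss, for a low-rank matrix with small entries, i.i.d.\ noise of unknown density, and $N\asymp T$. Their method transforms one entry at a time. Huang and Gu (2026) attain Cram\'er--Rao bounds in generalized latent factor models with a specified likelihood, and Chen et al. (2021) and Chen and Feng (2025) use quantile losses. Later work on dependent errors, such as Bai and Liao (2016, 2017), Fan et al. (2024) and Lyu and Yuan (2025), is based on second moments. We are not aware of an earlier estimator that attains (\ref{new}) for non-Gaussian errors with unknown dependence.

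Several ingredients are classical. Minimizing the variance of an estimating function for a given mean derivative goes back to Godambe (1960), and its scalar version motivates Montanari et al. (2018). Newey (1988) and Im and Schmidt (2008) use nonlinear moments of regression residuals. Training on a vanishing fraction of the sample is the device of Bickel (1982). We threshold residual covariances as in Fan et al. (2013), and project on independent weights as in Fan and Liao (2022).

Section 2 explains the possible gain and the difficulty of obtaining it. Section 3 defines SWPC and gives its limiting distributions, Section 4 establishes efficiency, and Section 5 concludes. Proofs are in the appendices.

We write $\|A\|$ for the operator norm, $\|A\|_*$ for the largest absolute row or column sum, and $e_i$ for the $i$th unit vector. The vector $u$ is an independent copy of $u_t$. For a function $\psi$ on $\mathbb R^N$, $L_j(\psi)$ is its Lipschitz constant in coordinate $j$, $\nabla\psi$ is its Jacobian, and
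$$\bar\psi=\psi-E\psi(u),\qquad V(\psi)=\cov(\psi(u)),\qquad D(\psi)=E\nabla\psi(u).$$
A data-dependent $\psi$ is held fixed in these expectations. Positive constants $c,C$ do not depend on $N,T$.

\section{Challenge of Inference beyond the Covariance Matrix}

Suppose $u$ has a density $p$ such that $\sqrt p$ has a square integrable weak gradient. Let $\rho=-(\nabla p)'/p$ be the score and $J=\cov(\rho(u))$. Integration by parts gives $E\rho(u)=0$ and, for Lipschitz $\psi$,
\begin{equation}\label{stein}
\cov(\psi(u),\rho(u))=D(\psi).
\end{equation}
Hence $\Sigma_u-J^{-1}=\cov(u-J^{-1}\rho(u))\ge0$. If the $i$th diagonal entry vanishes, then $Eu_{it}g(u_{it})=\Sigma_{u,ii}Eg'(u_{it})$ for all Lipschitz $g$, so $u_{it}$ is normal. If the whole matrix vanishes, the same argument applies to every linear combination of $u$.

\begin{exm}\label{ex1}
Let $u=A\epsilon$, where $\|A\|$ and $\|A^{-1}\|$ are bounded and $A$ is banded after an unknown permutation. Let the entries of $\epsilon$ be i.i.d.\ with unit variance and Fisher information $\mathcal I$. Then $J=\mathcal I\,\Sigma_u^{-1}$, so (\ref{new}) is (\ref{old}) divided by $\mathcal I$. For Laplace shocks, $\mathcal I=2$.
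\end{exm}

\begin{exm}\label{ex2}
Group the units into unknown independent pairs. Each pair is an equal mixture of two standard bivariate normals with correlations $\nu$ and $-\nu$, where $0<\nu<1$. Then $\Sigma_u=I_N$ and every marginal is normal, so neither the covariance nor the marginals distinguish these errors from Gaussian white noise.

By symmetry $J=J_{11}I_N$. For a pair $(x_1,x_2)$, apply (\ref{stein}) to $g=ze^{-z^2/2}$ with $z=(x_1-x_2)/\sqrt{2(1-\nu)}$. We have $|g|\le1$ and $E\partial_1g\ge2^{-5/2}/\sqrt{2(1-\nu)}$. Thus $J_{11}\ge1/\{64(1-\nu)\}$, and the gain is unbounded as $\nu\uparrow1$.
\end{exm}

The efficient influence function for $f_t$ involves $\Lambda'\rho(u_t)/\sqrt N$, where $\rho$ is an unknown function of $N$ variables. Estimating each coordinate of $\rho$ with error $\delta$ bounds the error in this sum only by $\sqrt N\delta$. This is a nonlinear form of the gap between absolute and weighted convergence identified by Bai and Liao (2013). We therefore estimate the variance of the whole sum, uniformly over a large class of candidate functions, and minimize it.

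\section{Score-Weighted Principal Components}

\subsection{The estimator}

Let $K$ be a slowly growing integer and $n=\lfloor T/K\rfloor$. The training block is $\cA=\{n+1,\dots,2n\}$, and $\cB$ consists of the other $T_1=T-n$ periods. Put
$$\omega_T=\sqrt{\log N/T}+1/\sqrt N .$$

\emph{Step 1.} Apply ordinary principal components to the $N\times n$ matrix $Y_\cA$. That is, $\check F/\sqrt n$ contains the $r$ leading eigenvectors of $Y_\cA'Y_\cA$, and $\cL=Y_\cA\check F/n=(\check\lambda_1,\dots,\check\lambda_N)'$. For all $s\le T$ set
$$\check f_s=(\cL'\cL)^{-1}\cL'Y_s,\qquad \check u_s=Y_s-\cL\check f_s .$$

\emph{Step 2.} Let the dictionary $\cD_k$ consist of the coordinates $x_j$ and the functions $\cos(\xi'x)$ and $\sin(\xi'x)$. Here $\xi\ne0$ has at most $k$ nonzero entries, all in $2^{-k}\mathbb Z\cap[-k,k]$. Write $\supp\phi$ for the coordinates on which $\phi$ depends. We identify a combination $\psi=\sum_\phi\theta_\phi\phi$ with its scalar or vector coefficients, and define
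$$\ell_j(\psi)=\sum_{\phi:\,j\in\supp\phi}\|\theta_\phi\|,\qquad |\psi|_1=\sum_j\ell_j(\psi),\qquad |\psi|_\infty=N\max_j\ell_j(\psi).$$
For $\phi,\varphi\in\cD_K$, let $\widetilde\Omega_{\phi\varphi}$ be the sample covariance of $\phi(\check u_s)$ and $\varphi(\check u_s)$ over $s\in\cA$. Threshold it to $\widehat\Omega_{\phi\varphi}=\mathrm{sign}(\widetilde\Omega_{\phi\varphi})(|\widetilde\Omega_{\phi\varphi}|-K^3\omega_T)_+$, and set
$$\widehat V(\psi)=\sum_{\phi,\varphi}\widehat\Omega_{\phi\varphi}\theta_\phi\theta_\varphi',\qquad \widehat D(\psi)=\frac1n\sum_{s\in\cA}\nabla\psi(\check u_s).$$

\emph{Step 3.} Among combinations from $\cD_K$, let the $\mathbb R^r$-valued $\psi^f$ and the scalar $\psi^i$ be measurable solutions of
\begin{align}
&\min\ N\tr\widehat V(\psi)+\frac{\log(1+|\psi|_\infty)}{\sqrt{\log K}}&&\text{subject to }\widehat D(\psi)\cL=I_r,\quad |\psi|_\infty\le K,\label{pf}\\
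&\min\ \widehat V(\psi)+\frac{\log(1+|\psi|_1)}{\sqrt{\log K}}&&\text{subject to }\widehat D(\psi)=e_i',\quad |\psi|_1\le K,\label{pl}
\end{align}
respectively. The penalty keeps the solution away from the norm constraint. This is what turns minimization of a trace into a matrix inequality.

\emph{Step 4.} Regress $\psi^f(\check u_s)$ and $\psi^i(\check u_s)$ on $z_s=(1,\check f_s')'$ by least squares over $s\in\cB$. For $t\in\cB$ and $i\le N$, the SWPC estimators are
\begin{align*}
\widehat f_t&=\check f_t+(\text{residual at $t$ in the first regression}),\\
\widehat\lambda_i&=\check\lambda_i+(\text{slope in the second regression}).
\end{align*}
Their rotation matrix is $H=(\cL'\cL)^{-1}\cL'\Lambda$, which depends on the data only through the training block. All steps are well defined with probability tending to one.

\subsection{General conditions}

\begin{assum}\label{a1}
(i) $\max_i\|\lambda_i\|\le C$ and $\lambda_{\min}(\Lambda'\Lambda/N)\ge c$.

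(ii) The sequence $f_1,f_2,\dots$ is nonrandom. As $m\to\infty$, $m^{-1}\sum_{t\le m}f_t\to0$, $m^{-1}\sum_{t\le m}f_tf_t'\to\Sigma_f>0$, and $m^{-1}\sum_{t\le m}\|f_t\|^4=O(1)$.
\end{assum}

By conditioning, (ii) covers nondegenerate stationary ergodic factors with mean zero and four moments that are independent of the errors.

\begin{assum}\label{a2}
(i) The $u_t$ are i.i.d.\ with mean zero, $\lambda_{\min}(\Sigma_u)\ge c$, and $P(|u_{jt}|>z)\le C\exp(-z^c)$.

(ii) There is a symmetric matrix $\gamma$ with nonnegative entries and $\|\gamma\|_*\le C$ such that, for all Lipschitz $g,h$,
$$|\cov(g(u),h(u))|\le\sum_{j,l}\gamma_{jl}L_j(g)L_l(h).$$

(iii) For some $q\in[0,1)$, $m_N=\max_j\sum_l\gamma_{jl}^q$ satisfies $m_N\omega_T^{1-q}=O(N^{-c})$, where $0^0=0$.
\end{assum}

Condition (ii) is a variant of quasi-association (Bulinski and Suquet 2001). For Gaussian errors it holds with $\gamma_{jl}=|\Sigma_{u,jl}|$, by the Gaussian interpolation formula for covariances. Condition (iii) is then weaker than the rate $m_N\omega_T^{1-q}=o(N^{-1/4})$ used by Bai and Liao (2013). No separation of small and large entries is needed.

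More generally, let $u$ be any function of independent shocks $\epsilon_1,\epsilon_2,\dots$. As in Wu (2005), let $d_{jb}$ be the $L^2$ norm of the change in coordinate $j$ when $\epsilon_b$ is redrawn. The $b$th martingale difference of $g(u)$ has $L^2$ norm at most $\sum_jL_j(g)d_{jb}$. So the covariance inequality holds with
\begin{equation}\label{dd}
\gamma=dd'.
\end{equation}
This covers clusters of bounded size and linear or nonlinear moving averages.

\begin{assum}\label{a3}
$a_T=(\sqrt N+\sqrt T)\omega_T^2\to0$, and $K\to\infty$ with $K\le\log(1/a_T)$.
\end{assum}

The first part means $\sqrt N\log N=o(T)$ and $T=o(N^2)$. These restrictions also underlie Proposition 4.1 and Theorem 3.1 of Bai and Liao (2013).

\subsection{Limiting distributions}

The following weighted convergence justifies Step 3.

\begin{prop}\label{p1}
Under Assumptions \ref{a1}--\ref{a3}, with suprema over combinations from $\cD_K$,
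$$\sup_{|\psi|_\infty\le K}N\|\widehat V(\psi)-V(\psi)\|+\sup_{|\psi|_1\le K}\|\widehat V(\psi)-V(\psi)\|=o_p(1).$$
\end{prop}

From now on $i\le N$ and $t\in\cB$ may depend on $N$, and $\|f_t\|=O(1)$. Define
$$\Xi=NV(H^{-1}\psi^f),\qquad \sigma_i^2=V(\psi^i),$$
$$\widehat\sigma_{it}^2=\widehat\lambda_i'\widehat V(\psi^f)\widehat\lambda_i+\widehat V(\psi^i)\,\widehat f_t'\Big(\sum_{s\in\cB}\check f_s\check f_s'\Big)^{-1}\widehat f_t .$$

\begin{thm}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold.

(i) Given the training block, the joint law of $\sqrt N(H^{-1}\widehat f_t-f_t)$ and $\sqrt T(H'\widehat\lambda_i-\lambda_i)$ is at Prokhorov distance $o_p(1)$ from $\mathcal N(0,\mathrm{diag}(\Xi,\sigma_i^2\Sigma_f^{-1}))$.

(ii) $\Xi\le\Xi_e+o_p(1)I_r$ and $\sigma_i^2\le\Sigma_{u,ii}+o_p(1)$.

(iii) If $\|\lambda_i\|$, $\|f_t\|$, $\lambda_{\min}(\Xi)$ and $\sigma_i^2$ exceed some $c>0$ with probability tending to one, then
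$(\widehat\lambda_i'\widehat f_t-\lambda_i'f_t)/\widehat\sigma_{it}\to^d\mathcal N(0,1)$.
\end{thm}

\begin{remark}
For $t\in\cA$, repeat the procedure with training block $\{2n+1,\dots,3n\}$ and resulting rotation $H_2$. Regress the first $\check f_s$ on the second over the periods outside both blocks. By (\ref{dec}) below, the coefficient is $HH_2^{-1}+O_p((NT)^{-1/2}+N^{-1})$. Multiplying by it puts the factor estimates for all periods in the same rotation, with no first-order effect.
\end{remark}

\section{Efficient Estimation Under a Local Score}

\subsection{Local scores}

\begin{assum}\label{a4}
The score $\rho$ exists in the sense of Section 2. For every $\delta>0$ there is a $k$ such that, for all large $N$, there are combinations $\tau=(\tau_1,\dots,\tau_N)'$ from $\cD_k$ with
$$\|V(\rho-\tau)\|\le\delta,\qquad \|(\ell_l(\tau_j))_{j,l\le N}\|_*\le k .$$
\end{assum}

No rate of approximation is required. Gaussian errors satisfying Assumption \ref{a2} qualify, with $\tau(x)=P(\Sigma_u)x$ for a polynomial $P(z)$ close to $1/z$. So do the following two classes.

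\begin{prop}\label{p2}
Under Assumption \ref{a2}, either condition below implies Assumption \ref{a4}.

(a) $u=A\epsilon$, where $\epsilon$ consists of independent blocks, each having one of finitely many fixed laws with finite variance and Fisher information. Moreover $\|A\|_*+\|A^{-1}\|_*\le C$. For every $\delta>0$, $A^{-1}$ is within $\delta$ in $\|\cdot\|_*$ of a matrix with at most $k(\delta)$ nonzero entries in each row and column.

(b) The density is positive and continuously differentiable, and $L_l(\rho_j)\le\kappa_{jl}$ for a symmetric matrix $\kappa$. For some $q\in(0,1)$, $\max_j\sum_l(\kappa_{jl}^q+\gamma_{jl}^q)\le C$.
\end{prop}

Condition (a) holds in Example \ref{ex2}. It also holds in Example \ref{ex1}, because the inverse of a well-conditioned banded matrix decays geometrically away from the diagonal (Demko et al. 1984). Condition (b) asks that the Hessian of the log density be approximately sparse, which is the nonlinear analogue of a sparse precision matrix.

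\subsection{Efficient estimation}

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a4},
$$\sqrt N\,\Xi_J^{-1/2}(H^{-1}\widehat f_t-f_t)\to^d\mathcal N(0,I_r),\qquad
\sqrt{\frac{T}{(J^{-1})_{ii}}}\,(H'\widehat\lambda_i-\lambda_i)\to^d\mathcal N(0,\Sigma_f^{-1}),$$
jointly and independently. If $\|\lambda_i\|,\|f_t\|\ge c$, then
$$\frac{\widehat\lambda_i'\widehat f_t-\lambda_i'f_t}{\{\lambda_i'\Xi_J\lambda_i/N+(J^{-1})_{ii}f_t'\Sigma_f^{-1}f_t/T\}^{1/2}}\to^d\mathcal N(0,1),$$
and the denominator may be replaced by $\widehat\sigma_{it}$.
\end{thm}

\subsection{Optimality over all estimators}

Let $F=(f_1,\dots,f_T)'$. For $\mu_1,\mu_2\in\mathbb R^r$, not both zero and possibly depending on $N$, put
$$\sigma^2=\mu_1'(\Lambda'J\Lambda)^{-1}\mu_1+(J^{-1})_{ii}\,\mu_2'(F'F)^{-1}\mu_2,$$
$$h_1=(\Lambda'J\Lambda)^{-1}\mu_1/\sigma,\qquad h_2=(F'F)^{-1}\mu_2/\sigma .$$
Let $P_\alpha$ be the law of the data when $f_t$ is replaced by $f_t+\alpha h_1$ and $\Lambda$ by $\Lambda+\alpha J^{-1}e_ih_2'$. The other factors and the error distribution are unchanged. Let $\chi_\alpha$ be the value of $\mu_1'f_t+\mu_2'\lambda_i$ under $P_\alpha$.

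\begin{thm}\label{t3}
Suppose the assumptions of Theorem \ref{t2} hold, and let $Z\sim\mathcal N(0,1)$.

(i) For every estimator sequence $\widehat\chi$ and every continuous nondecreasing loss $\mathcal L\ge0$,
$$\sup_{M}\ \liminf_{N\to\infty}\ \sup_{|\alpha|\le M}E_\alpha\mathcal L(|\widehat\chi-\chi_\alpha|/\sigma)\ \ge\ E\mathcal L(|Z|).$$

(ii) Let $\mu_1=\lambda_i$ and $\mu_2=f_t$, with both norms at least $c$. The same bound holds when $\chi_\alpha$ is the common component $\lambda_i'f_t$ under $P_\alpha$. For bounded $\mathcal L$, the SWPC estimator $\widehat\lambda_i'\widehat f_t$ attains it.
\end{thm}

Taking $\mu_2=0$ shows that $\Xi_J$ cannot be improved even with known loadings. Taking $\mu_1=0$ gives the corresponding statement for $\lambda_i$ with known factors.

\section{Conclusion}

The efficiency bound for an approximate factor model with a local score is governed by the Fisher information matrix of the errors. It can be attained without knowing their density or pattern of dependence, also when $N/T\to\infty$. Without a local score, SWPC remains asymptotically at least as precise as EWPC.

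Our conditions are not nested with those of Bai and Liao (2013). We assume serial independence, which is the case in which they verify their Assumption 4.2. We also require summable covariances of nonlinear functions of the errors. We do not treat their panel regression. Finally, the results concern attainable precision: the dictionary has $N^{O(K)}$ elements, and we make no claim about computing time or finite-sample performance.

\appendix

\section{Proofs for Section 3}

Write $\omega=\omega_T$, $\pi_N=m_N\omega^{1-q}$ and $b_T=(\sqrt N+\sqrt T)^{-1}$. The notation $A\lesssim B$ means $A\le CK^CB$. Since $a_T\ge N^{-1/2}$, we have $K\le\log N$. For each fixed $m$,
\begin{equation}\label{rates}
K^m\omega^2=K^ma_Tb_T=o(b_T),\qquad K^m\omega\to0,\qquad K^m\pi_N\to0 .
\end{equation}
Assumption \ref{a2}(ii) gives $\|\Sigma_u\|_*\le C$ and
\begin{equation}\label{poin}
\var\, g(u)\le C\sum_jL_j(g)^2,\qquad |\cov(g(u),h(u))|\le C\sum_jL_j(g)\max_lL_l(h).
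\end{equation}
For a scalar combination $\psi$ from $\cD_k$ and a fixed vector $v$,
\begin{equation}\label{der}
L_j(\psi)\le k\ell_j,\qquad \sum_l\sup_x|\partial_j\partial_l\psi|\le k^3\ell_j,\qquad L_j(\nabla\psi\, v)\le k^3\ell_j\|v\|_\infty .
\end{equation}

\subsection{The training block}

Let $\Delta=\cL-\Lambda H^{-1}$, with rows $\Delta_j'$, and let $\Omega_{\phi\varphi}=\cov(\phi(u),\varphi(u))$.

\begin{lem}\label{l1}
With probability tending to one, $\|H\|$, $\|H^{-1}\|$, $\max_j\|\check\lambda_j\|$ and $\|(\cL'\cL/N)^{-1}\|$ are at most $C$, and
$$\max_j\|\Delta_j\|\le K\omega,\quad \max_{\phi,\varphi}|\widetilde\Omega_{\phi\varphi}-\Omega_{\phi\varphi}|\le K^3\omega,\quad \max_\phi\|\widehat D(\phi)-D(\phi)\|_\infty\le K^4\omega .$$
\end{lem}

\begin{proof}
In this proof $Y=\Lambda F'+U$ refers to the block $\cA$, and $Y^j,U^j\in\mathbb R^n$ are rows. Assumption \ref{a1} gives $F'F/n\to\Sigma_f$ and $\max_{s\in\cA}\|f_s\|=O(n^{1/4})$. Serial independence gives
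$$E\|\Lambda'U\|_F^2=O(nN),\qquad E\|U'U\|_F^2=O(nN^2+n^2N).$$
Hence $Y'Y/(Nn)$ is within $O_p(N^{-1/2}+n^{-1/2})$ of $F\Lambda'\Lambda F'/(Nn)$, whose $r$ nonzero eigenvalues exceed $c$. By the Davis--Kahan theorem, the projections $\check P$ and $P$ on the columns of $\check F$ and $F$ differ by the same order.

All $|u_{js}|$ are below $(\log N)^C$ with probability tending to one. Truncating there changes the moments used below by $O(1/N)$. Bernstein's inequality then gives $\max_j\|U^j\|=O_p(\sqrt n)$ and $\max_j\|F'U^j\|=O_p(\sqrt{n\log N})$. Therefore
\begin{equation}\label{fit}
\max_j\|\check PY^j-F\lambda_j\|\le\max_j\big(\|\check P-P\|\|Y^j\|+\|PU^j\|\big)=O_p(\sqrt{nK}\,\omega).
\end{equation}
Let $G=F'\check F/n$. Since $\check\lambda_j=\check F'\check PY^j/n$, we get $\max_j\|\check\lambda_j-G'\lambda_j\|=O_p(\sqrt K\omega)$. Also $GG'=F'\check PF/n\to^p\Sigma_f$. Thus $H=G^{-1}+O_p(\sqrt K\omega)$, which proves the claims on $H$, $\cL$ and $\Delta$.

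By (\ref{fit}), the root mean square of $\check u_{js}-u_{js}$ over $\cA$ is $O_p(\sqrt K\omega)$, uniformly in $j$. Replacing $\check u_s$ by $u_s$ therefore changes each $\widetilde\Omega_{\phi\varphi}$ by $O_p(K^{5/2}\omega)$ and each entry of $\widehat D(\phi)$ by $O_p(K^{7/2}\omega)$, uniformly. Since $\log|\cD_K|\le CK\log N$, Bernstein's inequality bounds the remaining sampling errors uniformly by $O_p(K\omega)$ and $O_p(K^2\omega)$.
\end{proof}

Whenever SWPC is analyzed below, we condition on an arbitrary sequence of training blocks satisfying the bounds of Lemma \ref{l1}. Then $H,\cL,\psi^f,\psi^i$ are nonrandom, and the $u_s$, $s\in\cB$, remain i.i.d. A limit that holds along every such sequence holds in probability.

\begin{proof}[Proof of Proposition \ref{p1}]
Soft thresholding and Assumption \ref{a2}(ii) give
$$|\widehat\Omega_{\phi\varphi}-\Omega_{\phi\varphi}|\le\min(|\Omega_{\phi\varphi}|,2K^3\omega)\le2K^3\sum_{j\in\supp\phi}\ \sum_{l\in\supp\varphi}\min(\gamma_{jl},\omega).$$
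The symmetric matrix with entries $\min(\gamma_{jl},\omega)$ has row sums at most $\pi_N$. Hence
$$\|\widehat V(\psi)-V(\psi)\|\le2K^3\sum_{j,l}\ell_j\ell_l\min(\gamma_{jl},\omega)\le2K^3\pi_N\sum_j\ell_j^2 .$$
Now use $\sum_j\ell_j^2\le\min(|\psi|_1^2,|\psi|_\infty^2/N)$ and (\ref{rates}).
\end{proof}

Lemma \ref{l1} also gives $\sum_j\|(\widehat D(\psi)-D(\psi))e_j\|\le K^4\omega|\psi|_1$. Since $|\psi|_1\le|\psi|_\infty$, the constraints in Step 3 imply
\begin{equation}\label{con}
\|D(\psi^f)(\cL-\Delta)-I_r\|\lesssim\omega,\qquad \|D(\psi^i)-e_i'\|_1\lesssim\omega .
\end{equation}

\subsection{Comparison with other estimating functions}

A \emph{factor competitor} is a nonrandom sequence $\psi^\circ$ of combinations from $\cD_k$, for a fixed $k$, with $|\psi^\circ|_\infty=O(1)$ and $D(\psi^\circ)\Lambda=I_r$. A \emph{loading competitor} is defined in the same way with $|\psi^\circ|_1=O(1)$ and $D(\psi^\circ)=e_i'$. Examples are $(\Lambda'\Lambda)^{-1}\Lambda'x$ and $x_i$.

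\begin{lem}\label{l2}
For every factor competitor, $\Xi\le NV(\psi^\circ)+o(1)I_r$. For every loading competitor, $\sigma_i^2\le V(\psi^\circ)+o(1)$. In particular $\Xi$ and $\sigma_i^2$ are bounded.
\end{lem}

\begin{proof}
The function
$$\widetilde\psi=H\psi^\circ+\{I_r-\widehat D(H\psi^\circ)\cL\}(\cL'\cL)^{-1}\cL'x$$
satisfies $\widehat D(\widetilde\psi)\cL=I_r$. The matrix in braces is $\lesssim\omega$. So $|\widetilde\psi|_\infty=O(1)$, and by (\ref{poin}), $NV(\widetilde\psi)=NV(H\psi^\circ)+o(1)=O(1)$.

Thus $\widetilde\psi$ is feasible in (\ref{pf}) and has a bounded objective value. By Proposition \ref{p1},
$$NV(\psi^f)=O(1),\qquad |\psi^f|_\infty\le\exp(C\sqrt{\log K})=o(K).$$
Let $g=\widetilde\psi-\psi^f$. For any $r\times r$ matrix $A$ with $\|A\|\le1$, the function $\psi^f+Ag$ is feasible for large $N$. Its penalty exceeds that of $\psi^f$ by at most $C/\sqrt{\log K}$. With $B=N\cov(g(u),\psi^f(u))=O(1)$, optimality and Proposition \ref{p1} give
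$$2\tr(AB)+\tr\{A\,NV(g)A'\}\ge-o(1),$$
uniformly in $A$. Taking $A=-cB'$ for a small constant $c$ shows that $B\to0$. Hence
$$NV(\widetilde\psi)=NV(\psi^f)+NV(g)+o(1),$$
which proves the first claim. The second follows by the same argument applied to (\ref{pl}), with $\widetilde\psi=\psi^\circ+\{e_i'-\widehat D(\psi^\circ)\}x$ and without the factor $N$.
\end{proof}

\subsection{A cross-sectional central limit theorem}

The next proof uses the argument of Bolthausen (1982), which Doukhan et al. (2005) adapted to covariance inequalities.

\begin{lem}\label{l3}
Let $\psi$ be a nonrandom scalar combination from $\cD_K$ with $|\psi|_\infty\lesssim1$. Let $W=\sqrt N\bar\psi(u)$ have bounded variance. Then $Ee^{\mathrm izW}-e^{-z^2\var W/2}\to0$ for every real $z$.
\end{lem}

\begin{proof}
Here $\lesssim$ also hides powers of $\log N$. Clip the functions $x_j$ at $\pm(\log N)^C$, which changes $W$ by $o(1)$ in $L^2$. Then $W=\sum_\phi w_\phi\bar\phi(u)$ with
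$$|\bar\phi|\lesssim1,\qquad \sum_{\phi:\,j\in\supp\phi}|w_\phi|\lesssim N^{-1/2},\qquad \sum_\phi|w_\phi|\lesssim\sqrt N .$$
Call $j,l$ neighbors if $j=l$ or $\gamma_{jl}>\omega$. Each index has at most $1+\pi_N/\omega\le M:=1+\pi_N\sqrt N$ neighbors.

Let $W_\phi$ collect the terms $w_\varphi\bar\varphi(u)$ whose support contains a neighbor of an index in $\supp\phi$. Its absolute coefficients sum to $\lesssim M/\sqrt N$, so (\ref{poin}) gives $EW_\phi^2\lesssim M/N$. The difference $W-W_\phi$ involves only non-neighbors, and $\sum_{l:\gamma_{jl}\le\omega}\gamma_{jl}\le\pi_N$. So, for bounded $z$,
$$|\cov(\phi(u),W-W_\phi)|+|E\bar\phi(u)e^{\mathrm iz(W-W_\phi)}|\lesssim\pi_N/\sqrt N .$$
Put $Q=\sum_\phi w_\phi\bar\phi(u)W_\phi$. Then $|EQ-\var W|\lesssim\pi_N$. Also $L_j(Q)\lesssim M/N$, so $\var\, Q\lesssim M^2/N$.

Let $\Phi(z)=Ee^{\mathrm izW}$, so that $\Phi'(z)=\mathrm i\sum_\phi w_\phi E\bar\phi(u)e^{\mathrm izW}$. Substituting
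$$e^{\mathrm izW}=e^{\mathrm iz(W-W_\phi)}+\mathrm izW_\phi e^{\mathrm izW}+O(z^2W_\phi^2)$$
gives
$$|\Phi'(z)+z\,\var(W)\,\Phi(z)|\lesssim\pi_N+M/\sqrt N=O(N^{-c}),$$
uniformly for bounded $z$. Integrating from $\Phi(0)=1$ proves the lemma.
\end{proof}

\subsection{Expansion of the regressions}

For $s\in\cB$ let $\eta_s=(\cL'\cL)^{-1}\cL'u_s$. These vectors are i.i.d.\ with mean zero and $E\|\eta_s\|^2\le C/N$. We have exactly
\begin{equation}\label{dec}
\check f_s=Hf_s+\eta_s,\qquad \check u_s=u_s-v_s,\qquad v_s=\Delta Hf_s+\cL\eta_s .
\end{equation}
Moreover $\|v_s\|_\infty\lesssim d_s:=\omega\|f_s\|+\|\eta_s\|$, and $Ed_s^2\le C\omega^2(1+\|f_s\|^2)$.

Let $\psi$ be a scalar combination from $\cD_K$ with $|\psi|_1\le K$. Put $D=D(\psi)$ and $\zeta_s=(\nabla\psi(u_s)-D)v_s$. Taylor's theorem and (\ref{der}) give
\begin{equation}\label{tay}
\psi(\check u_s)=E\psi(u)-D\Delta\check f_s+\bar\psi(u_s)+\varepsilon_s,\qquad \varepsilon_s=-D(\cL-\Delta)\eta_s-\zeta_s+R_s,
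\end{equation}
where $|R_s|\lesssim\min(d_s,d_s^2)$ and $|\varepsilon_s|\lesssim d_s$. Let $z_s^0=(1,(Hf_s)')'$.

\begin{lem}\label{l4}
$T_1^{-1}\sum_{\cB}z_s\{\bar\psi(u_s)+\varepsilon_s\}=T_1^{-1}\sum_{\cB}z_s^0\bar\psi(u_s)+o_p(b_T)$.
\end{lem}

\begin{proof}
The difference consists of the averages of $\eta_s\varepsilon_s$, $z_s^0R_s$, $z_s^0D(\cL-\Delta)\eta_s$, $z_s^0\zeta_s$ and $\eta_s\bar\psi(u_s)$.

The first two have $L^1$ norm $\lesssim\omega^2$. The third has mean zero and standard deviation $\lesssim(NT)^{-1/2}\le\omega^2$.

For the fourth, $E\zeta_s=E(\nabla\psi(u_s)-D)\cL\eta_s$ is a sum of $r$ covariances. Each is $\lesssim1/N$ by (\ref{poin}) and (\ref{der}), because $\eta_s$ has Lipschitz constants $O(1/N)$. By independence, the average has standard deviation $\lesssim\omega/\sqrt T\le\omega^2$. So the first four averages are $o_p(b_T)$ by (\ref{rates}).

The fifth has mean $\lesssim1/N$, again by (\ref{poin}). By Minkowski's inequality, every fixed moment of $\eta_s$ and $\bar\psi(u_s)$ is $\lesssim1$. Splitting at $|\bar\psi|=N^{1/16}$ gives
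$$E\|\eta_s\|^2\bar\psi^2\le N^{1/8}E\|\eta_s\|^2+N^{-1}E\|\eta_s\|^2\bar\psi^{18}\lesssim N^{-7/8}.$$
The standard deviation of the average, divided by $b_T$, is therefore $\lesssim N^{1/16}(T^{-1/2}+N^{-1/2})=O(N^{-3/16})$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

(i) By (\ref{dec}), $\widehat Q=T_1^{-1}\sum_\cB z_sz_s'=\mathrm{diag}(1,H\Sigma_fH')+o_p(1)$.

For $\psi=\psi^i$, (\ref{con}) gives $\|D\Delta-\Delta_i'\|\lesssim\omega^2$. The leading term in Lemma \ref{l4} is $O_p(T^{-1/2})$, since $\sigma_i^2$ is bounded. Also $\check\lambda_i-\Delta_i=H'^{-1}\lambda_i$. Reading the slope from (\ref{tay}) gives
\begin{equation}\label{el}
H'\widehat\lambda_i-\lambda_i=\Sigma_f^{-1}\frac1{T_1}\sum_{s\in\cB}f_s\bar\psi^i(u_s)+o_p(T^{-1/2}).
\end{equation}

Next apply (\ref{tay}) to each component of $\psi^f$. The regression removes $E\psi(u)-D\Delta\check f_s$ exactly. Since $V(\psi^f)=O(1/N)$, Lemma \ref{l4} shows that the fitted value of the remaining terms at $t$ is $O_p((NT)^{-1/2})+o_p(b_T)$. The vector of residuals is thus $\bar\psi^f(u_t)+\varepsilon_t+o_p(N^{-1/2})$.

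Here $\ell_j\le K/N$. By (\ref{poin}) and (\ref{der}), $(\nabla\psi(u_t)-D)v$ has $L^2$ norm $\lesssim\|v\|_\infty/\sqrt N$ for fixed $v$. Applying this to $\Delta Hf_t$ and to the columns of $\cL$ gives $E\|\zeta_t\|\lesssim\omega/\sqrt N$. Together with $E\|R_t\|\lesssim\omega^2$ and (\ref{con}), this gives $\varepsilon_t=-\eta_t+o_p(N^{-1/2})$. Hence
\begin{equation}\label{ef}
H^{-1}\widehat f_t-f_t=H^{-1}\bar\psi^f(u_t)+o_p(N^{-1/2}).
\end{equation}

Lemma \ref{l3} applies to linear combinations of (\ref{ef}). Lyapunov's theorem applies to (\ref{el}), because $T^{-2}\sum_s\|f_s\|^4E\bar\psi^i(u)^4\lesssim1/T$. The summand $s=t$ in (\ref{el}) is negligible, and without it the two leading terms are independent.

(ii) For the loadings, use the competitor $x_i$ in Lemma \ref{l2}. For the factors, let $P$ be a polynomial within $\delta$ of $1/z$ on a fixed positive interval containing the spectrum of $\Sigma_u$. Since $\|\Sigma_u\|_*\le C$, the matrix $w=P(\Sigma_u)\Lambda$ has bounded entries. For small $\delta$, $\psi^\circ=(w'\Lambda)^{-1}w'x$ is a competitor with $NV(\psi^\circ)=\Xi_e+O(\delta)$. Let $\delta\downarrow0$.

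(iii) We have
\begin{equation}\label{ec}
\widehat\lambda_i'\widehat f_t-\lambda_i'f_t=\lambda_i'(H^{-1}\widehat f_t-f_t)+f_t'(H'\widehat\lambda_i-\lambda_i)+O_p((NT)^{-1/2}).
\end{equation}
By (i), this is asymptotically normal with variance $\lambda_i'\Xi\lambda_i/N+\sigma_i^2f_t'\Sigma_f^{-1}f_t/T$, which is of exact order $1/N+1/T$. By Proposition \ref{p1} and the limit of $\widehat Q$, $\widehat\sigma_{it}^2$ differs from this variance by $o_p(1/N+1/T)$. \qed

\section{Proofs for Section 4}

\subsection{Proof of Proposition \ref{p2}}

Additive constants do not affect covariances and are ignored.

(a) We have $\rho(u)=A'^{-1}\rho_\epsilon(\epsilon)$, where the score $\rho_\epsilon$ acts block by block. Trigonometric polynomials with dyadic frequencies are dense in $L^2$ of any probability measure, by uniqueness of Fourier transforms. So there is a blockwise trigonometric polynomial $\vartheta$, taking finitely many forms, with $\|\cov(\rho_\epsilon(\epsilon)-\vartheta(\epsilon))\|\le\delta$.

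Choose $B$ with $\|B-A^{-1}\|_*\le\delta_1$, with boundedly many nonzero entries in each row and column, all on a fixed dyadic grid. Then $\tau(x)=B'\vartheta(Bx)$ has the form required in Assumption \ref{a4}. With $R=BA-I$ and $X=\vartheta(\epsilon+R\epsilon)-\vartheta(\epsilon)$,
$$\rho(u)-\tau(u)=(A^{-1}-B)'\rho_\epsilon(\epsilon)+B'(\rho_\epsilon-\vartheta)(\epsilon)-B'X .$$
The first two terms have covariance $O(\delta_1^2)$ and $O(\delta)$.

Let $d_{jb}$ be the $L^2$ change in $X_j$ when block $b$ is redrawn. If $j\in b$, then $d_{jb}\le2\|X_j\|_{L^2}\le C_\vartheta\|R\|_*$. Otherwise $d_{jb}\le C_\vartheta\sum_l\sum_{m\in b}|R_{lm}|$, where $l$ runs over the block of $j$. Thus $\|d\|_*\le C_\vartheta\delta_1$, and (\ref{dd}) applied to $X$ gives $\|\cov X\|\le C_\vartheta\delta_1^2$. Choose $\delta$ small, and then $\delta_1$.

(b) In $\rho_j$, set to zero the coordinates $l$ with $\kappa_{jl}\le\delta_1$. At most $C\delta_1^{-q}$ coordinates remain, and each coordinate remains for at most that many $j$. Replace each remaining coordinate by its image under the triangle wave of period $2\pi2^m$ that is the identity on $[-\pi2^{m-1},\pi2^{m-1}]$. Subtract $\rho_j(0)$ and convolve with a product of Fej\'er kernels of fixed degree.

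The resulting $\tau_j$ have the form required in Assumption \ref{a4}, and $L_l(\tau_j)\le\kappa_{jl}$. The three approximations have small $L^2$ errors, uniformly in $j$ and $N$. The first is at most $C\delta_1^{1-q}$, the second tends to zero as $m$ grows by the tail bound, and the third tends to zero as the degree grows. So we can arrange $\max_jV(\rho_j-\tau_j)\le\delta$. Then
$$|V(\rho-\tau)_{jl}|\le\min\{\delta,4(\kappa\gamma\kappa)_{jl}\}\le4\delta^{1-q}(\kappa\gamma\kappa)_{jl}^q .$$
Since $z\mapsto z^q$ is subadditive, the row sums are $O(\delta^{1-q})$. \qed

\subsection{Proof of Theorem \ref{t2}}

For $\tau$ as in Assumption \ref{a4}, let $B=(\ell_l(\tau_j))_{j,l}$. Assumption \ref{a2}(ii) gives $|V(\tau)_{jl}|\le k^2(B\gamma B')_{jl}$, so $\|V(\tau)\|_*\le Ck^4$. Taking $\delta=1$ shows that $\|J\|\le C$. Also $J\ge\Sigma_u^{-1}\ge cI$. Define
$$\psi^f_*=(\Lambda'J\Lambda)^{-1}\Lambda'\rho,\qquad \psi^i_*=e_i'J^{-1}\rho .$$
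We approximate both by competitors. Fix $\delta\in(0,1)$.

For the factors, let $\psi=(\Lambda'J\Lambda)^{-1}\Lambda'\tau$. Then $|\psi|_\infty\le Ck$ and $N\|V(\psi-\psi^f_*)\|\le C\delta$. By (\ref{stein}),
$$D(\psi)\Lambda-I_r=\cov(\psi-\psi^f_*,\Lambda'\rho)=O(\sqrt\delta).$$
So $\psi^\circ=\psi+\{I_r-D(\psi)\Lambda\}(\Lambda'\Lambda)^{-1}\Lambda'x$ is a competitor with $N\|V(\psi^\circ-\psi^f_*)\|\le C\delta$.

For the loadings, choose a polynomial $P$, not depending on $N$, with $\|P(J)-J^{-1}\|\le\delta$. Then choose $\tau$ so accurate that $\|V(\rho-\tau)\|\le\delta$ and $\|P(V(\tau))-P(J)\|\le\delta$. The vector $w=P(V(\tau))e_i$ has bounded $\ell_1$ norm and lies within $2\delta$ of $J^{-1}e_i$. So $\psi=w'\tau$ has $|\psi|_1=O(1)$ and $V(\psi-\psi^i_*)\le C\delta$.

The vector $D(\psi)-e_i'=\cov(\psi-\psi^i_*,\rho)$ has Euclidean norm $O(\sqrt\delta)$, and its $\ell_1$ norm is bounded by (\ref{der}). Hence $\psi^\circ=\psi+\{e_i'-D(\psi)\}x$ is a competitor with $V(\psi^\circ-\psi^i_*)\le C\delta$.

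Since $\delta$ is arbitrary, Lemma \ref{l2} yields $\Xi\le\Xi_J+o(1)I_r$ and $\sigma_i^2\le(J^{-1})_{ii}+o(1)$. On the other hand, (\ref{stein}) and (\ref{con}) give
$$N\cov(H^{-1}\psi^f,\psi^f_*)=\Xi_J+o(1),\qquad \cov(\psi^i,\psi^i_*)=(J^{-1})_{ii}+o(1).$$
Therefore
\begin{equation}\label{lin}
\begin{aligned}
0\le NV(H^{-1}\psi^f-\psi^f_*)&=\Xi-\Xi_J+o(1)\to0,\\
0\le V(\psi^i-\psi^i_*)&=\sigma_i^2-(J^{-1})_{ii}+o(1)\to0 .
\end{aligned}
\end{equation}
Both $\Xi_J$ and $(J^{-1})_{ii}$ are bounded away from zero. The result follows from Theorem \ref{t1} and (\ref{ec}). \qed

\subsection{Proof of Theorem \ref{t3}}

We first prove local asymptotic normality. This needs a separate argument, because $f_t$ enters only one dependent $N$-vector. All statements are uniform for bounded $\alpha$.

\emph{Reduction to a shift.} We have $\|h_1\|\le CN^{-1/2}$ and $\|h_2\|\le CT^{-1/2}$. Let $w=J^{-1}e_i$. Under $P_\alpha$ the mean of $Y_s$ moves by $\alpha v_s$, where now
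$$v_s=w\,h_2'f_s+1\{s=t\}\Lambda h_1 .$$
At $s=t$ it also moves by $\alpha^2w\,h_2'h_1$. A shift $a$ changes $\sqrt p$ by at most $\frac12(a'Ja)^{1/2}$ in $L^2$. So this extra term changes $P_\alpha$ by $o(1)$ in total variation, and we drop it.

Write $U=(u_s)_{s\le T}$ and $v=(v_s)_{s\le T}$. The score is $S(U)=\sum_sv_s'\rho(u_s)$, and
$$\var\, S=1+2(h_2'f_t)(\lambda_i'h_1)\to1 .$$

\emph{A smooth approximate score.} Let $\delta\to0$ slowly in Assumption \ref{a4} and in the preceding proof. This gives nonrandom combinations $\psi_1=h_1'\Lambda'\tau/\sqrt N$ and $\psi_2$ from $\cD_K$ with
$$|\psi_1|_\infty\le K,\quad|\psi_2|_1\le K,\quad V(\sqrt N\psi_1-h_1'\Lambda'\rho)\to0,\quad V(\psi_2-w'\rho)\to0 .$$
Set $W(U)=\sqrt N\bar\psi_1(u_t)+\sum_sh_2'f_s\,\bar\psi_2(u_s)$. Then $E(W-S)^2\to0$. Lemma \ref{l3} and Lyapunov's theorem give $W\to^d\mathcal N(0,1)$, as in the proof of Theorem \ref{t1}.

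Note that $\|v_t\|_\infty\le C\omega$, and $\|v_s\|_\infty\le C\|f_s\|/\sqrt T$ for $s\ne t$. By (\ref{stein}), the directional derivative $\partial_vW$ has mean $\cov(W,S)\to1$. By (\ref{poin}) and (\ref{der}), its variance is $\lesssim\omega^2+1/T$. The second derivative in direction $v$ is everywhere $\lesssim\sqrt N\omega^2+T^{-1/2}$. It follows that
\begin{equation}\label{shift}
E\{S(U)-W(U+\alpha v)+\alpha\}^2\to0 .
\end{equation}

\emph{The likelihood ratio.} Let $g_\alpha$ be the square root of the density of $U+\alpha v$. It is continuously differentiable in $\alpha$ as an element of $L^2$, with derivative $\frac12S(\cdot-\alpha v)g_\alpha$. For fixed $M$ put
$$G_\alpha=g_\alpha\exp(-\alpha W/2+\alpha^2/4)\,1\{|W|\le M\}.$$
Then
$$\partial_\alpha G_\alpha=\tfrac12\{S(\cdot-\alpha v)-W+\alpha\}G_\alpha .$$
Since $G_\alpha\le C_Mg_\alpha$, this derivative tends to zero in $L^2$ by (\ref{shift}). Hence $\|G_\alpha-G_0\|_{L^2}\to0$. As $W$ is tight and $M$ is arbitrary,
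$$\log(dP_\alpha/dP_0)=\alpha S-\alpha^2/2+o_p(1),\qquad S\to^d\mathcal N(0,1)\quad\text{under }P_0 .$$

\emph{The bound and its attainment.} The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) gives the inequality in (i) for any family with this expansion and any target with $(\chi_\alpha-\chi_0)/\sigma\to\alpha$.

In (i), $\chi_\alpha-\chi_0=\alpha\sigma$ exactly. In (ii), $\chi_\alpha-\chi_0=\alpha\sigma+O((NT)^{-1/2})$ and $\sigma^2\asymp1/N+1/T$, so the theorem again applies.

Finally, (\ref{el}), (\ref{ef}), (\ref{ec}) and (\ref{lin}), together with $n/T\to0$, give $(\widehat\lambda_i'\widehat f_t-\chi_0)/\sigma=S+o_p(1)$ under $P_0$. By Le Cam's third lemma, $(\widehat\lambda_i'\widehat f_t-\chi_\alpha)/\sigma\to^d\mathcal N(0,1)$ under $P_\alpha$, along every bounded sequence of $\alpha$. This gives equality for bounded $\mathcal L$. \qed

\end{document}
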